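# Blind extraction of equitable quotients from one trajectory of a leaky tanh network

Claude

*Autonomous unpublished manuscript*

## Abstract

An equitable partition allows the nodes of a network to synchronize in clusters. Inferring structure from signals requires the converse, which fails for linear dynamics and is known for generic vector fields. We prove it for a fixed and widely used class of models: continuous-time networks of tanh (or logistic) units with invertible linear part. First, for all weights and all initial states, grouping the non-constant node signals of one trajectory by equality up to sign gives a signed equitable partition. Second, the noise-free signal of a single node, on an arbitrarily short interval, determines the whole quotient network upstream of that node, up to relabeling and signs. This includes its size, its weights and its hidden signals. For steady states of identical first-order nodes under a uniform nonzero input, the level sets are equitable for all but finitely many coupling strengths. The main tool is an algebraic independence theorem for trajectories.

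**Index terms:** Equitable partitions, cluster synchronization, recurrent neural networks, identifiability, topology inference

## 1. Introduction

In many networked systems we can record the activity of the nodes but not the connections between them. A conspicuous feature of such recordings is that groups of nodes behave alike. The usual explanation is an *equitable partition* (EP), in which nodes of the same class receive the same total weight from each class. Identical nodes that start in synchrony on the classes of an EP remain in synchrony [2, 3].

Scholkemper and Schaub [1] asked whether an EP can be detected from a few observations of a dynamical process. They extract the coarsest EP (cEP) from a linear graph filter whose inputs are either chosen adaptively or already aligned with the unknown partition. They also show that the most direct approach fails: grouping nodes by their entries in the Perron vector can merge distinct classes.

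Equal behavior can thus be a numerical coincidence. This leads to our question: *Are there standard dynamics in which synchrony is never a coincidence, so that one trajectory reveals the partition and its quotient?* We show that networks of leaky sigmoidal units have this property.

**Related work.** Blind extraction from linear low-pass signals is developed further in [4]. For nonlinear networks, the synchrony subspaces that are invariant under all admissible vector fields are the equitable (balanced) ones [5], and there are signed analogues [6, 7]. Results on individual equilibria or periodic orbits assume that the pattern persists under all small admissible perturbations of the vector field [5, 8, 9]. The strongest converse we know of is due to Joly and Percie du Sert [11], following [10]: for a generic admissible vector field, every synchrony pattern is balanced. Genericity in a space of functions does not decide the question for any given model.

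Feedforward tanh networks are determined by their input-output maps under nondegeneracy conditions [12, 13, 14]. Albertini and Sontag [15] proved such a result for generic recurrent networks, using the responses to all inputs. We use one trajectory and need no control over the system. Discrete-time message passing can separate nodes by means of generic parameters [17, 18] or transcendental activations [19]. Those arguments proceed layer by layer, and a continuous-time network with feedback has no layers.

**Contributions and outline.** Section 3 states an independence theorem for all trajectories of tanh networks with invertible linear part. Section 4 deduces that their signed synchrony patterns are equitable, and treats steady states. Section 5 shows that one exact scalar signal determines the quotient upstream of it. The results on synchrony and identification from a trajectory assume neither genericity nor stability. Section 6 shows what fails without the hypotheses. All proofs are in the appendix.

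## 2. Notation

**Graphs and matrices.** A weighted directed graph on $n$ nodes is a real matrix $A$, where $A_{ij}$ is the weight of the edge from $j$ to $i$. We write $\operatorname{span}(H)$ for the column space of $H$ and $\mathbb 1$ for the all-ones vector. Scalar functions act on vectors entrywise.

**Equitable partitions.** A *signed indicator matrix* $H\in\{0,\pm1\}^{n\times k}$ has no zero column and at most one nonzero entry per row. The supports of its columns are its *classes*. It is *equitable* for $A$ if
$$AH=HA^\pi$$
for some matrix $A^\pi$, the *quotient*. Ordinary EPs are the case with no negative entries and no zero rows. We call $H$ *coarser* than $H'$ if $\operatorname{span}(H)\subseteq\operatorname{span}(H')$. The cEP is the coarsest ordinary EP.

**Dynamics.** A *leaky tanh network* is a real system
$$\dot\xi=\Lambda\xi+B\tanh(x)+b,\qquad x=C\xi+c,\qquad \det\Lambda\neq0, \tag{1}$$
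with state $\xi\in\mathbb R^N$ and node signals $x\in\mathbb R^n$. Its edges are linear filters, collected in the matrix
$$W(s)=C(sI-\Lambda)^{-1}B .$$
Equitability for $W$ means $W(s)H=HW^\pi(s)$. The basic case is the *first-order network* [21]
$$\dot x=-\Gamma x+A\tanh(x)+h,\qquad \Gamma=\operatorname{diag}(\gamma_i),\quad\gamma_i\ne0, \tag{2}$$
for which $W_{ij}(s)=A_{ij}/(s+\gamma_i)$. The matrix $A$ may itself be an unknown graph filter.

The logistic function equals $(1+\tanh(x/2))/2$. Hence (1) also covers Wilson–Cowan networks without the refractory factor [22] and Jansen–Rit networks without delays [23], under constant inputs. Sinusoidal inputs can be included by appending oscillators to $\xi$. Solutions of (1) exist for all real times and are analytic, so an identity on an open interval holds for all times.

**Patterns.** Fix a trajectory. A node *rests* if its signal is constant, and *moves* otherwise. Two moving nodes are in the same class if $x_i\equiv x_j$ or $x_i\equiv-x_j$. Choose a representative signal $\bar x_a$ for each class. The *pattern* of the trajectory is the signed indicator matrix with $H_{ia}=\pm1$ when $x_i\equiv\pm\bar x_a$. Both $x-H\bar x$ and $\tanh(x)-H\tanh(\bar x)$ are then constant.

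## 3. Equitable partitions and trajectories

We first recall the easy direction, in the signed form familiar from [6, 7]. For a trajectory of (2), call a signed indicator matrix $H'$ *admissible* if:

- it is equitable for $A$;
- $\dot x(0)\in\operatorname{span}(H')$;
- any nodes $i,j$ in a class $a$ satisfy $\gamma_i=\gamma_j$ and $H'_{ia}x_i(0)=H'_{ja}x_j(0)$.

**Proposition 1.** *The pattern of a trajectory of (2) is coarser than every admissible matrix.*

For the converse, suppose that two identical nodes of (2) have the same signal. Subtracting their equations gives
$$\sum_l(A_{il}-A_{jl})\tanh x_l(t)=0 .$$
We would like to conclude that the coefficients cancel class by class.

There are two obstacles. First, opposite signals cancel, and constant signals cannot be told apart from inputs. This is why patterns have signs and zero rows. Second, the relation holds only along one curve, which may be a limit cycle or a chaotic orbit. We cannot vary the $x_l$ independently, and we have no formula for them. Our main technical result removes this obstacle.

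**Theorem 1.** *Consider any trajectory of (1), with pattern $H$.*

*(a) If a family of node signals $x_j$ is linearly independent over $\mathbb Q$ modulo constants, then the corresponding functions $\tanh x_j$ are algebraically independent over $\mathbb C$.*

*(b) If $\ell^\top\xi+v^\top\tanh(x)$ is constant on an open interval, where $\ell\in\mathbb R^N$ and $v\in\mathbb R^n$, then $\ell^\top\xi$ is constant and $v^\top H=0$.*

The proof studies the smallest algebraic variety containing $(\xi,e^{2x})$. Ax's theorem [20] prevents the node signals from being algebraic functions of their exponentials. One can therefore let $\xi$ tend to infinity on the variety while the exponentials stay fixed. From such points the linear term of (1) moves the exponentials arbitrarily fast, and the coupling has no time to act. This fast motion forces the variety of exponentials to be a full torus.

## 4. Scenario I: All nodes, one trajectory

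Suppose that we see all node signals on some interval.

**Theorem 2.** *The pattern $H$ of every trajectory of (1) is equitable for $W$. For a first-order network (2), it is the coarsest admissible matrix.*

In particular, if no node rests and no two signals are opposite, the synchronized clusters form an ordinary EP. This applies equally to transients, to unstable periodic orbits and to orbits on chaotic attractors.

**Extracting the quotient.** For (2), Theorem 2 shows that the class signals obey
$$\dot{\bar x}=-\Gamma^\pi\bar x+A^\pi\tanh(\bar x)+h^\pi, \tag{3}$$
where $h^\pi$ includes the input from resting nodes. By Theorem 1(b), the functions $1,\bar x_a,\tanh\bar x_1,\dots,\tanh\bar x_k$ are linearly independent on every open interval. Linear regression of $\dot{\bar x}_a$ on them therefore recovers row $a$ of (3) exactly. The excitation condition that such a regression requires holds automatically.

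One uniform input suffices to obtain the cEP.

**Corollary 1.** *Let $A$ be any real matrix, let $\gamma,h$ be nonzero scalars, and let*
$$\dot x=-\gamma x+A\tanh(x)+h\mathbb 1,\qquad x(0)=0 .$$
*Then $x_i\equiv x_j$ if and only if $i$ and $j$ lie in the same class of the cEP. For all $t$ outside a discrete set, the level sets of the single snapshot $x(t)$ are the classes of the cEP.*

**Steady states.** Theorem 2 says nothing about an equilibrium, where all nodes rest. Coincidences can then occur, because an equilibrium imposes only $n$ linear conditions on $A$. Varying the coupling strength alone removes them.

**Theorem 3.** *Fix a real matrix $A$ and a scalar $h\ne0$. For all but finitely many $\beta\in\mathbb R$, the level sets of every real solution of*
$$x=h\mathbb 1+\beta A\tanh(x) \tag{4}$$
*form an ordinary EP of $A$.*

For these $\beta$, a solution that is constant on the classes of the cEP has exactly those classes as its level sets. This covers any steady state reached from a uniform initial state. It provides the single vector that was sought among the eigenvectors in [1, Section 3].

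## 5. Scenario II: One scalar signal

We now see only one readout $o(t)=v^\top\tanh x(t)$. The vector $v$ and the number of nodes may both be unknown. Observing node $i$ is the case $v=e_i$.

Call a class $a$ *visible* if $(v^\top H)_a\ne0$, or if a directed path in $W^\pi$ leads from $a$ to such a class. The *visible quotient* consists of $W^\pi$, $\bar x$ and $v^\top H$, restricted to the visible classes.

**Theorem 4.** *Take two networks of the form (1), of arbitrary sizes, each with a trajectory and a readout. Suppose that the readouts differ by a constant on an open interval. Then the networks have equally many visible classes, and on these classes*
$$\bar x'=P\bar x,\qquad W'^\pi=PW^\pi P^\top,\qquad v'^\top H'=v^\top HP^\top$$
*for a signed permutation matrix $P$. If both networks are first-order, then $P$ also matches their visible parameters $A^\pi,\Gamma^\pi,h^\pi$.*

For first-order networks, the visible part of (3) is itself a network that produces the readout up to a constant. The theorem therefore describes exactly what the signal reveals.

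For example, let (2) be strongly connected, with distinct values $|x_i(0)|$ and all $\dot x_i(0)\ne0$. Then $H=I$, and every node is visible from every other. Any first-order network with at most $n$ nodes that reproduces the signal of one node has the same weights, leak rates, inputs and initial state, up to relabeling and signs.

If the size of the quotient is bounded, finitely many samples suffice. Their number does not depend on $n$.

**Corollary 2.** *Fix a node signal $x^*$ of a first-order network, an open interval $J$ and an integer $k\geq1$. For almost every choice of $k^2+3k+1$ times in $J$, the following holds. Any node signal of a first-order network that has at most $k$ visible classes and agrees with $x^*$ at these times is identical to $x^*$, and so has the same visible quotient.*

Comparing a trajectory with its own time shift shows that exact phase relations come from symmetries. This is the counterpart for (1) of the rigid phase results in [8, 9], with no rigidity assumption.

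**Corollary 3.** *Suppose that, on a trajectory of (1), node $i$ moves and every class is visible from it. If $x_j(t)\equiv x_i(t+\theta)$ for some node $j$ and some $\theta\ne0$, then $\bar x(t+\theta)=P\bar x(t)$ for a signed permutation matrix $P$ that commutes with $W^\pi$. Hence $x$ is periodic, and $\theta$ is a rational multiple of its period.*

## 6. Examples

Three exact examples show the role of the hypotheses.

**Linear dynamics.** Take five nodes with $A_{21}=A_{41}=A_{43}=1$, $A_{31}=A_{52}=2$, and no other edges. The cEP has five classes. If tanh is replaced by the identity in Corollary 1, then $x_1+x_3\equiv2x_2$, and so $x_4\equiv x_5$.

**No leak.** Consider
$$\dot x_1=3+\tanh x_1,\qquad \dot x_2=2+2\tanh x_1,\qquad \dot x_3=4\tanh x_3 ,$$
with $x_1(0)=0$. The function $u=\operatorname{artanh}\big((1+\tanh x_1)/2\big)$ satisfies $\dot u=2+2\tanh x_1=4\tanh u$. Thus $x_2=x_3=u$ gives a trajectory with classes $\{1\}$ and $\{2,3\}$, which are not equitable. Theorems 1, 2 and 4 all fail here, where $\Lambda=0$.

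**An algebraic nonlinearity.** Replace tanh by $1/x$ in (4), and let $h,\beta>0$. Take a bipartite graph whose sides $L,R$ have equal size but different degree multisets. Add a node $p$ adjacent to all of $L$ and a node $q$ adjacent to all of $R$. Every EP separates $p$ from $q$.

Impose $x_p=x_q$ and replace their two equations by the average. Brouwer's theorem gives a positive solution of this system. Dividing the equation of each node $i\in L$ by $x_i$ and summing gives
$$|L|=\Big(h+\frac\beta{x_p}\Big)\sum_{i\in L}\frac1{x_i}+\beta\sum_{i\in L,\,j\in R}\frac{A_{ij}}{x_ix_j},$$
and likewise for $R$. Hence $\sum_L1/x_i=\sum_R1/x_i$, and the original equations of $p$ and $q$ hold. The conclusion of Theorem 3 thus fails for every $\beta>0$.

## 7. Conclusion

In tanh networks with invertible linear part, the signed synchrony pattern of every trajectory is equitable, and one scalar signal determines the quotient upstream of it. These statements concern exact data. We give no bounds on the sensitivity to noise and no efficient algorithm for Scenario II. It also remains open whether Theorem 1 extends to delays or to polynomial node dynamics such as FitzHugh–Nagumo.

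## 8. Appendix

### 8.1. Proof of Proposition 1

Let $H'$ be admissible and put $U=\operatorname{span}(H')$. If $x-x(0)\in U$, then $\Gamma(x-x(0))$ and $\tanh x-\tanh x(0)$ lie in $U$. Since $AU\subseteq U$ and $\dot x(0)\in U$, the vector field (2) is tangent to $x(0)+U$. The trajectory therefore stays in this affine space.

Nodes outside the classes of $H'$ thus rest, and nodes within a class have equal signals up to the prescribed signs. Each column of the pattern is consequently a signed sum of columns of $H'$. ∎

### 8.2. Auxiliary results

Let $x_1,\dots,x_n$ be real analytic functions on an open interval. Modulo constants, the functions $2x_j$ generate a finitely generated torsion-free abelian group. Choose real functions $y_1,\dots,y_r$ representing a basis, so that
$$2x_j=\langle m_j,y\rangle+\kappa_j,\qquad m_j\in\mathbb Z^r,\ \kappa_j\in\mathbb R .$$
Put $z=e^y$ and $K=\mathbb C(z_1,\dots,z_r)$. With $z^m=\prod_az_a^{m_a}$, we have
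$$\tanh x_j=\frac{e^{\kappa_j}z^{m_j}-1}{e^{\kappa_j}z^{m_j}+1}\in K. \tag{5}$$

**Theorem** (Ax [20, Theorem 3]). *If analytic functions $y_1,\dots,y_\rho$ on an open interval, with $\rho\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_\rho,e^{y_1},\dots,e^{y_\rho})\ge\rho+1 .$$

The first lemma reduces to the classical independence of tanh units [12]. The second is a standard special case of the Ax–Lindemann theorem. We include both proofs.

**Lemma 1.** *If $z_1,\dots,z_r$ are algebraically independent, then $1,\tanh\bar x_1,\dots,\tanh\bar x_k$ are linearly independent.*

*Proof.* The pairs $(m,\kappa)$ belonging to the class signals have $m\ne0$ and are distinct up to sign. By (5), a linear relation is an identity of rational functions in $z$, so it holds for all $y\in\mathbb R^r$. On a generic line through the origin it reads
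$$c_0+\sum_ac_a\tanh(\alpha_au+\beta_a)=0,$$
where $\alpha_a\neq0$ and the real pairs $(\alpha_a,\beta_a)$ are distinct up to sign. By oddness we may assume $\alpha_a>0$. The identity extends to complex $u$.

If some term has $c_a\ne0$, take such a term with the largest $\alpha_a$. Its pole $(\mathrm i\pi/2-\beta_a)/\alpha_a$ is not a pole of any other nonzero term, a contradiction. So all coefficients vanish. ∎

**Lemma 2.** *Let $Y\subseteq\mathbb C^d\times(\mathbb C^*)^\rho$ be Zariski closed. Let $Q_1,Q_2$ be vector polynomials vanishing at $0$, and suppose that*
$$(w^0+Q_1(u),\,z^0e^{Q_2(u)})\in Y\quad\text{for }u\in[0,1].$$
*Then there is a subtorus $T'$, of positive dimension if $Q_2\ne0$, such that $(w^0+Q_1(u),\tau z^0)\in Y$ for all $u\in\mathbb C$ and $\tau\in T'$.*

*Proof.* The lattice $\mathcal L=\{m\in\mathbb Z^\rho:\langle m,Q_2\rangle=0\}$ is saturated. Let $T'$ be the subtorus on which $\tau^m=1$ for all $m\in\mathcal L$. It has positive dimension if $Q_2\neq0$.

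If a Laurent polynomial $\Phi=\sum_m\Phi_m(w)z^m$ vanishes on $Y$, then
$$\sum_m\Phi_m(w^0+Q_1(u))\,(z^0)^m\,e^{\langle m,Q_2(u)\rangle}\equiv0 .$$
Exponentials of distinct polynomials without constant term are linearly independent over $\mathbb C[u]$. (Divide by one exponential, differentiate until its coefficient disappears, and use induction.) Hence the sum of $\Phi_m(w^0+Q_1(u))(z^0)^m$ over each coset of $\mathcal L$ vanishes. For $\tau\in T'$ the value $\tau^m$ is constant on each coset, so $\Phi(w^0+Q_1(u),\tau z^0)=0$. ∎

The third lemma will let us avoid the poles of tanh in complex time.

**Lemma 3.** *Fix an integer $p\geq1$, a number $\eta\in(0,1]$ and a set $\Omega=\omega_0+\mathrm i\pi\mathbb Z$ not containing $0$. Let $g$ be a polynomial of degree at most $p$ with $g(0)=0$, and put $\|g\|=\max_{|u|\le1}|g(u)|$. For small $\delta>0$, the angles $\vartheta$ for which $g(e^{\mathrm i\vartheta}[0,1])$ comes within $\delta$ of $\Omega$ have measure at most*
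$$2p\eta+O\big(\delta\log(2+\|g\|)\big).$$
*The implied constant and the threshold for $\delta$ do not depend on $g$.*

*Proof.* Take $\delta<\operatorname{dist}(0,\Omega)/2$. We may assume $g\ne0$, and write $g'(u)=a\prod_l(u-\alpha_l)$. Discard the angles within $\eta$ of the argument of a nonzero $\alpha_l$. These have measure at most $2p\eta$.

On the remaining rays, $|u-\alpha_l|\ge\sigma(|u|+|\alpha_l|)$ with $\sigma=\sin(\eta/2)$. Therefore
$$|u\,g'(u)|\ \ge\ \sigma^p\,|u|\max_{|u'|\le|u|}|g'(u')|\ \ge\ \sigma^p|g(u)| .$$
Suppose that $|g(u)-\omega|\le\delta$ at such a point, with $\omega\in\Omega$. Then $|g(u)|\ge|\omega|/2$. We have $g'/(g-\omega)=\sum_\zeta1/(u-\zeta)$, summed over the at most $p$ roots $\zeta$ of $g-\omega$. So some root satisfies
$$|u-\zeta|\le\frac{p\delta}{|g'(u)|}\le\frac{2p\,\delta}{\sigma^p|\omega|}\,|u| .$$
Thus $\arg u$ is within $O(\delta/|\omega|)$ of the argument of one of these roots. Summing over the $\omega\in\Omega$ with $|\omega|\le2\|g\|$ gives the bound. ∎

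### 8.3. Proof of Theorem 1

Apply the construction of Section 8.2 to the node signals. By adjusting constants, we may take $y=E\xi$ for a real matrix $E$. Consider the complex linear forms on $\mathbb C^N$ whose value on $\xi(t)$ is algebraic over $K$. Let the rows of $M\in\mathbb C^{d\times N}$ be a basis of this space. We prove:

$$z_1,\dots,z_r\text{ are algebraically independent, and }M\xi\text{ is constant.}\tag{$*$}$$

This implies the theorem. In (a), the vectors $m_j$ are linearly independent. So the monomials $z^{m_j}$ are algebraically independent, and by (5) so are the $\tanh x_j$. In (b), we have $\ell^\top\xi\in K$, so it is constant by $(*)$. Lemma 1 then gives $v^\top H=0$.

**Step 1: An invariant variety.** Let $\mathbb T=(\mathbb C^*)^r$, and let $\mathbb T^\circ$ be the open subset on which the denominators in (5) are nonzero. Substituting (5) into $B\tanh(x)+b$ defines a regular function $F$ on $\mathbb T^\circ$. The curve $(\xi(t),z(t))$ solves the algebraic system
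$$\dot\xi=\Lambda\xi+F(z),\qquad \dot z_a=z_a\,\big(E(\Lambda\xi+F(z))\big)_a \tag{6}$$
on $\mathbb C^N\times\mathbb T^\circ$.

Let $V$ be the Zariski closure of this curve. It is irreducible because the curve is analytic. The ideal of $V$ is closed under differentiation along (6). So if a complex-time solution starts in $V$, every element of the ideal vanishes along it to infinite order. Such a solution therefore stays in $V$.

**Step 2: Removing the symmetries.** Let $Z\subseteq\mathbb C^d\times\mathbb T$ be the Zariski closure of the curve $(M\xi,z)$. It is irreducible, and $\dim Z=\operatorname{trdeg}K$. As is customary for subvarieties of tori, we factor out the largest subtorus $T\subseteq\mathbb T$ whose action on the second factor preserves $Z$.

After an integral change of the basis $y$, we have $T=\{1\}^\rho\times(\mathbb C^*)^{r-\rho}$. Let a hat denote the first $\rho$ coordinates, so that $\hat y=\hat E\xi$. Then
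$$Z=\hat Z\times(\mathbb C^*)^{r-\rho},$$
where $\hat Z$ is the closure of $(M\xi,\hat z)$. No subtorus of positive dimension preserves $\hat Z$. Moreover,
$$\operatorname{trdeg}\mathbb C(M\xi,\hat z)=\operatorname{trdeg}K-(r-\rho)\le\operatorname{trdeg}\mathbb C(\hat z).$$
It follows that
$$M\xi\text{ is algebraic over }\mathbb C(\hat z). \tag{7}$$
If $\rho=0$, then $\hat Z$ is a point and $(*)$ holds. We assume $\rho\ge1$ and derive a contradiction.

Call a point $(w,\hat z)\in\hat Z$ *good* if the following two conditions hold:

- only finitely many points of $\hat Z$ have this second coordinate;
- its orbit under a subtorus of positive dimension is never contained in $\hat Z$.

By (7), the first condition holds outside a proper closed subset. For each subtorus $T'$ of positive dimension, the points whose orbit lies in $\hat Z$ form the set $\bigcap_{\tau\in T'}\tau^{-1}\hat Z$, which is closed and proper. There are countably many subtori. So the points that are not good lie in countably many proper closed subsets.

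Put $\Pi=\binom{M}{\hat E}$. Steps 3 to 5 establish the following claim.

**Claim.** *For every $q\ge1$, all coordinates of $\Pi\Lambda^q\xi$ are algebraic over $K$.*

**Step 3: Points with a large state.** Suppose that a coordinate $\lambda(\xi)$ of $\Pi\Lambda^{q_0}\xi$, with $q_0\ge1$, is transcendental over $K$. Then the map
$$V\to Z\times\mathbb C,\qquad(\xi,z)\mapsto(M\xi,z,\lambda(\xi)),$$
is dominant. By Chevalley's theorem its image contains a nonempty Zariski open set.

An irreducible complex variety is not a countable union of proper closed subsets. We can therefore fix $(w^0,z^0)\in Z$ in the projection of that open set such that $(w^0,\hat z^0)$ is good. The fiber of the open set over this point is cofinite in $\mathbb C$. Hence, for every large real $R$, there is a vector $\xi^R$ with
$$(\xi^R,z^0)\in V,\qquad M\xi^R=w^0,\qquad\lambda(\xi^R)=R .$$

Choose $\xi^R$ of least Euclidean norm. This norm is a semialgebraic function of $R$, so it grows at most polynomially [24, Section 2.6]. Fix an integer $p\ge q_0$ such that $\|\xi^R\|\le R^{p/q_0}$ for large $R$. Define $\varepsilon=\varepsilon_R>0$ by
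$$\max_{1\le q\le p}\varepsilon^q\,\|\Pi\Lambda^q\xi^R\|=1 . \tag{8}$$
Then $\varepsilon^{q_0}R\le1$. Thus $\varepsilon\to0$ and $\|\xi^R\|\le\varepsilon^{-p}$. The polynomial
$$\psi_R(u)=\sum_{q=1}^p\frac{(\varepsilon u)^q}{q!}\Lambda^q\xi^R$$
consequently satisfies
$$e^{\varepsilon u\Lambda}\xi^R=\xi^R+\psi_R(u)+O(\varepsilon)\qquad(|u|\le1). \tag{9}$$
Here and below, implied constants do not depend on $R$.

**Step 4: The coupling is negligible along a suitable ray.** Let $(\tilde\xi,\tilde z)$ be the solution of (6) that starts at $(\xi^R,z^0)$. It satisfies $\tilde z=z^0e^{E(\tilde\xi-\xi^R)}$. Choose $x_j^0\in\mathbb C$ with $e^{2x_j^0}=e^{\kappa_j}(z^0)^{m_j}$, and put $L_j=m_j^\top E/2$. Then $F(\tilde z)$ is a fixed affine function of the values
$$\tanh\big(x_j^0+L_j(\tilde\xi-\xi^R)\big),\qquad j=1,\dots,n. \tag{10}$$
Let $\mathcal P=\mathrm i\pi(\mathbb Z+\tfrac12)$ be the set of poles of tanh. Since $z^0\in\mathbb T^\circ$, no $x_j^0$ lies in $\mathcal P$.

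Apply Lemma 3 to each $g_j=L_j\psi_R$, with $\Omega=\mathcal P-x_j^0$, $\eta=1/(pn)$ and $\delta=\varepsilon^{1/3}$. Since $\|g_j\|=O(\varepsilon^{-p})$, the excluded angles have total measure at most
$$2+O\big(\varepsilon^{1/3}\log(1/\varepsilon)\big)<2\pi$$
for large $R$. So there is an angle $\vartheta=\vartheta_R$ such that every $x_j^0+g_j(e^{\mathrm i\vartheta}u)$, for $u\in[0,1]$, has distance at least $\delta$ from $\mathcal P$.

Follow the solution along $t=\varepsilon e^{\mathrm i\vartheta}u$, and put
$$\Delta(u)=\tilde\xi(t)-\xi^R-\psi_R(e^{\mathrm i\vartheta}u).$$
As long as $|L_j\Delta|\le\delta/2$ for all $j$, the arguments in (10) have distance at least $\delta/2$ from $\mathcal P$. On the whole complex plane, $|\tanh w|=O(1+1/\operatorname{dist}(w,\mathcal P))$. So $\|F(\tilde z)\|=O(1/\delta)$ on this part of the ray. Variation of constants and (9) give
$$\Delta(u)=O(\varepsilon)+\int_0^te^{(t-t')\Lambda}F(\tilde z(t'))\,dt'=O(\varepsilon/\delta)=O(\varepsilon^{2/3}).$$

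This is $o(\delta)$, so for large $R$ the threshold $\delta/2$ is never reached. For each such $R$ the solution stays in a compact subset of $\mathbb C^N\times\mathbb T^\circ$. It therefore exists for all $u\in[0,1]$, and $\Delta\to0$ uniformly as $R\to\infty$.

**Step 5: The limiting curve.** By (8), the polynomials $\Pi\psi_R(e^{\mathrm i\vartheta}u)$ have bounded coefficients, and one coefficient has norm at least $1/p!$. Along a sequence $R\to\infty$ they converge to a nonzero polynomial $(Q_1,Q_2)$ that vanishes at $0$.

The solutions stay in $V$, so the points $(M\tilde\xi,\ \hat z^0e^{\hat E(\tilde\xi-\xi^R)})$ lie in $\hat Z$. Since $\hat Z$ is closed and $\Delta\to0$, we obtain
$$(w^0+Q_1(u),\,\hat z^0e^{Q_2(u)})\in\hat Z\qquad(u\in[0,1]).$$
Apply Lemma 2. If $Q_1\ne0$, then $\hat Z$ has infinitely many points over $\hat z^0$. If $Q_2\ne0$, then $\hat Z$ contains an orbit of $(w^0,\hat z^0)$ under a subtorus of positive dimension. Both contradict goodness. This proves the claim.

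**Step 6: Using the leak.** Since $\Lambda$ is invertible, the Cayley–Hamilton theorem expresses $I$ as a linear combination of $\Lambda,\dots,\Lambda^N$. By the claim, $\hat y=\hat E\xi$ is therefore algebraic over $K$. By the definition of $M$, the rows of $\hat E$ are combinations of the rows of $M$. So (7) shows that $\hat y$ is algebraic over $\mathbb C(\hat z)$. Hence
$$\operatorname{trdeg}\mathbb C(\hat y,e^{\hat y})\le\rho,$$
which contradicts Ax's theorem. Thus $\rho=0$, and $(*)$ follows. ∎

### 8.4. Proof of Theorem 2 and Corollary 1

Let $S$ be the span of all velocities $\dot\xi(t)$. If $\ell\perp S$, then
$$0=\ell^\top\dot\xi=\ell^\top\Lambda\xi+\ell^\top B\tanh(x)+\ell^\top b .$$
By Theorem 1(b), $\ell^\top BH=0$ and $\ell^\top\Lambda\xi$ is constant. The latter means that $\ell\perp\Lambda S$. Together with $C\dot\xi=H\dot{\bar x}$, this gives
$$\operatorname{span}(BH)\subseteq S,\qquad\Lambda S\subseteq S,\qquad CS\subseteq\operatorname{span}(H).$$
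So $C(sI-\Lambda)^{-1}B$ maps $\operatorname{span}(H)$ into itself for every real $s$ outside the spectrum of $\Lambda$. This is equitability, with $W^\pi=(H^\top H)^{-1}H^\top WH$.

For (2) we have $B=A$, $C=I$ and $\Lambda=-\Gamma$. The inclusions show that $H$ is equitable for $A$, and that $\dot x$ and $\Gamma\dot x$ lie in $\operatorname{span}(H)$. For nodes $i,j$ in class $a$ it follows that $(\gamma_i-\gamma_j)\dot{\bar x}_a\equiv0$, so $\gamma_i=\gamma_j$. Thus $H$ is admissible, and it is the coarsest admissible matrix by Proposition 1.

In Corollary 1 we have $x(0)=0$ and $\dot x(0)=h\mathbb 1$. Up to the signs of their columns, the admissible matrices are therefore exactly the ordinary EPs. So the pattern is the cEP. Finally, finitely many distinct analytic functions take pairwise distinct values outside a discrete set of times. ∎

### 8.5. Proof of Theorem 3

Suppose that the statement fails. Then one non-equitable partition occurs as the level partition of a solution for infinitely many $\beta$. The set of such pairs $(\beta,x)$ is definable in the real exponential field. This structure is o-minimal [25] and has analytic cell decomposition [26]. A definable set with infinite projection to the $\beta$-axis therefore contains the graph of an analytic map $x(\beta)$ on an open interval.

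Apply Section 8.2 to the functions $x_j(\beta)$. By (4) and (5),
$$x_j=h+\beta f_j\quad\text{with } f_j\in K .$$
So $K(\beta)$ contains $y$ and $e^y$. Its transcendence degree is at least $r+1$, by Ax's theorem if $r\geq1$ and trivially if $r=0$. Hence $\beta,z_1,\dots,z_r$ are algebraically independent. In particular, $\beta f$ with $f\in K$ is constant only if $f=0$.

It follows that every constant $x_j$ equals $h$. It also follows that $x_i\equiv-x_j$ is impossible, since it would give $\beta(f_i+f_j)=-2h\ne0$. As $\tanh h\ne0$, Lemma 1 shows that the distinct functions among the $\tanh x_j$ are linearly independent.

If $x_i\equiv x_j$, then $\sum_l(A_{il}-A_{jl})\tanh x_l\equiv0$. So $i$ and $j$ receive the same total weight from every level set. The partition is thus equitable, a contradiction. ∎

### 8.6. Proof of Theorem 4 and Corollaries 2 and 3

**Theorem 4.** Run the two networks side by side. Their disjoint union has the form (1), with invertible linear part $\Lambda\oplus\Lambda'$. The classes of the two networks correspond to subsets $\mathcal K$ and $\mathcal K'$ of the classes of the union. After changing the signs of representatives, both networks use the representative signals of the union.

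By Theorem 2, the pattern of the union is equitable. For $a\in\mathcal K$, row $a$ of its quotient can be computed at a node of the first network. It equals row $a$ of $W^\pi$, extended by zeros outside $\mathcal K$. The same holds for $\mathcal K'$ and $W'^\pi$. So for $a\in\mathcal K\cap\mathcal K'$ the two rows agree and are supported on $\mathcal K\cap\mathcal K'$.

Now apply Theorem 1(b) to the union and the difference of the readouts. It shows that $v^\top H$ and $v'^\top H'$, extended by zeros, are equal. Their common support lies in $\mathcal K\cap\mathcal K'$. Following edges backwards from this support, we find the same visible classes in both networks, with the same signals and weights.

For first-order networks, $A^\pi=\lim_{s\to\infty}sW^\pi(s)$, so the weights match. The leak rates match by Theorem 2 applied to the union. The inputs then match by (3). ∎

**Corollary 2.** We use the dimension argument of Sontag [16]. By (3), after padding with isolated nodes, every competing signal is the first coordinate $x_1(t;\varpi)$ of a first-order network on $k$ nodes. Here $\varpi\in\mathbb R^D$, with $D=k^2+3k$, lists the weights, leak rates, inputs and initial state. The function $\varphi(\varpi,t)=x_1(t;\varpi)-x^*(t)$ is analytic.

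Suppose that $\varphi(\varpi,\cdot)$ vanishes at $t_0,\dots,t_D$ but not identically. Then there are integers $q_l\ge0$ such that
$$\partial_t^{q_l}\varphi(\varpi,t_l)=0\ne\partial_t^{q_l+1}\varphi(\varpi,t_l),\qquad l=0,\dots,D .$$
For fixed $(q_l)$, the implicit function theorem shows that these conditions define a $D$-dimensional manifold of tuples $(\varpi,t_0,\dots,t_D)$. Its projection to $J^{D+1}$ has measure zero. There are countably many choices of $(q_l)$, so almost every tuple of times forces $\varphi(\varpi,\cdot)\equiv0$. Theorem 4 then identifies the visible quotient. ∎

**Corollary 3.** Apply Theorem 4 to the trajectory observed at $j$ and its shift by $\theta$ observed at $i$. All classes are visible in the shifted copy, and hence in both. So $\bar x(t+\theta)=P\bar x(t)$ and $W^\pi=PW^\pi P^\top$. A signed permutation matrix has finite order $q$. Therefore $q\theta$ is a period of the non-constant signal $x$, and is an integer multiple of its least period. ∎
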